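# Which Links Does Voltage Control Need? Limits Under Bounded Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard local voltage controllers can fail, while controllers that exchange a few bits over every line succeed. We study the accuracy attainable over an arbitrary communication graph when all deterministic control laws are allowed, including laws that signal through the voltages. We assume a known model, a common clock, a fixed but unknown feasible operating condition, and worst-case measurement errors of size $\eta$. For any continuous power flow model, we bound the best long-run accuracy on both sides by a static robust dispatch problem, up to constant factors in $\eta$ and an explicit additive term. For linearized radial networks we give two efficiently computable formulas, together with controllers that settle in polynomially many steps. The first covers arbitrary operating conditions. For wide voltage bands it is accurate to a factor of two plus $2\eta$. The second covers loads that vary in proportion to the inverter ratings. It gives the worst case over voltage limits, up to constant factors in the accuracy and in $\eta$. For such loads, links are needed only out of weak laterals, and a uniform line reaches accuracy $O(\eta)$ with no links, however small its inverters. The lower bounds allow unlimited bandwidth. The controllers send at most one bit per link per step and always respect the reactive power limits.

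## I. Introduction

Inverters can keep the voltages of a distribution network within limits by adjusting their reactive power. Coordinating them requires communication links, which are costly to install. An operator therefore needs to know which links matter, and how much accuracy is lost without the others.

Existing results describe the two extremes. Local controllers such as those in [1] use no links. Cavraro, Bolognani, Carli and Zampieri showed that a large class of them has infeasible equilibria [2], [3]. At the other extreme, communication between all neighboring buses suffices [3]–[5]. Magnússon, Qu, Fischione and Li [6] showed that two bits per step are then enough, and raised the question of how communication trades off against performance. Other work analyzes particular controller families with little or no communication [7]–[10].

To our knowledge, no earlier result characterizes what a given communication graph permits. In particular, the negative results in [2], [3] do not cover all the history-dependent laws admitted in [6]. Such laws can use the network itself as a channel. This possibility is classical in decentralized control [11], [12], and has been developed for microgrids [13]. With exact measurements an arbitrarily small inverter can be heard, so a meaningful limit must account for sensor errors.

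In this paper we give upper and lower bounds on the best accuracy for every communication graph. They rest on one observation: a group of buses cannot inform the others if no link leaves it and its joint effect on their voltages is within the sensor error. We call such a group *silent*, and show that silent groups are essentially the only obstruction.

- Theorem 1 treats any continuous power flow model.
- Theorem 2 treats the setting of [6]: a linearized radial network under arbitrary operating conditions.
- Theorem 3 treats linearized radial networks whose load variations are proportional to the inverter ratings.
- Corollary 1 counts the links needed to bring the formulas of Theorems 2 and 3 below a target, provided that one bus can reach all others through the grid.

The main difficulty is in the upper bounds. It can happen that no bus is audible alone and that the buses never agree on the operating condition. They must nevertheless choose compatible injections. We show that for each bus, the inverters carrying almost all the influence on its voltage do agree.

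Several ingredients are known. The spreading process that we use is a threshold model [14], and a similar process describes cooperative wireless broadcast [15]. Our general lower bound is a decentralized version of the radius of information [16]. Acting on the first unrefuted hypothesis goes back to [17], and resembles unfalsified control [18]. The additive term in Theorem 1 is related to the partition obstruction to consensus [19]. We also use projected online gradient descent [20].

Our results concern steady-state accuracy. The controllers probe the grid, and may violate the voltage limits while doing so. They establish what is attainable and are not tuned for deployment.

### A. Notation

Vectors and matrices are bold, and sets are calligraphic. The complement of a set $\mathcal S$ of buses is $\bar{\mathcal S}$. We write $\mathbf q\sim_{\mathcal S}\mathbf q'$ if $q_k=q_k'$ for all $k\notin\mathcal S$. The vector $\mathbf c_{\mathcal S}$ equals $\mathbf c$ on $\mathcal S$ and zero elsewhere. Finally, $(x)_+=\max\{x,0\}$.

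## II. System Model and Problem Formulation

### A. System Model

The network has a feeder bus $0$ and buses $\mathcal N=\{1,\dots,N\}$. Bus $k$ chooses an injection $q_k$ from a nonempty compact set $\mathcal Q_k$, and $\mathcal Q=\prod_k\mathcal Q_k$. The voltages are $\mathbf v(\mathbf q,\mathbf d)$, where $\mathbf d\in\mathcal D$ is the operating condition. The violation at bus $j$ is

$$\operatorname{vio}_j(\mathbf q,\mathbf d)=\operatorname{dist}\big(v_j(\mathbf q,\mathbf d),[v_j^{\min},v_j^{\max}]\big).$$

Let $\mathcal F$ be the set of $\mathbf d\in\mathcal D$ for which some $\mathbf q\in\mathcal Q$ has no violation.

**Assumption 1.** The set $\mathcal F$ is nonempty and compact, and $\mathbf v$ is continuous on $\mathcal Q\times\mathcal F$.

This covers discrete devices, meshed networks, and any continuous solution branch of the AC power flow equations.

The *linearized radial model* [6], [21] is the special case

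$$\mathbf v(\mathbf q,\mathbf d)=\mathbf A\mathbf q+\mathbf d,\qquad \mathcal Q_k=[-c_k/2,c_k/2],\quad c_k\ge0 .$$

The midpoints of the inverter ranges have been absorbed into $\mathbf d$. The network is a tree with line reactances $x_{kl}>0$. The entry $A_{ik}$ is twice the reactance shared by the paths from bus $0$ to buses $i$ and $k$, and is zero if an index is $0$.

Let $\sigma_i$ be the parent of $i$. The *subtree* $\mathcal T_i$ consists of $i$ and its descendants. For $j\in\mathcal T_i$,

$$A_{jk}\ge A_{ik}\ge0\ \text{ for all }k,\qquad A_{jk}=A_{\sigma_i k}\ \text{ for }k\notin\mathcal T_i. \tag{1}$$

The matrix $\mathbf A$ is positive definite, and with $e_0=0$ its inverse satisfies [6, Proposition 1]

$$(\mathbf A^{-1}\mathbf e)_k=\sum_{l\text{ adjacent to }k}\frac{e_k-e_l}{2x_{kl}}. \tag{2}$$

We call $W=\|\mathbf A\mathbf c\|_\infty$ the *control range* and assume $W>0$.

### B. Voltage Regulation Problem

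The *communication graph* is any directed graph on $\mathcal N$. Its edges are called links. At step $t$, bus $i$ injects $q_i(t)\in\mathcal Q_i$ and then reads

$$y_i(t)=v_i(\mathbf q(t),\mathbf d)+n_i(t),\qquad |n_i(t)|\le\eta,$$

where $\eta>0$. It then sends messages on its outgoing links.

A *controller* makes the injections and messages of each bus arbitrary deterministic functions of that bus's readings and received messages. It may depend on the model, the limits and the graph, but not on $\mathbf d$. It is a *one-bit* controller if every message is at most one bit.

A controller *achieves* $\epsilon$ if, for every $\mathbf d\in\mathcal F$ and every error sequence, the steps with $\max_j\operatorname{vio}_j(\mathbf q(t),\mathbf d)>\epsilon$ have asymptotic density zero. We study

$$\epsilon^\star=\inf\{\epsilon:\text{ some controller achieves }\epsilon\}.$$

A controller *settles within* $\epsilon$ if, in every such run, the injections are constant after a fixed number of steps and have violation at most $\epsilon$. Our lower bounds apply to the first, weaker notion. In the linearized model our upper bounds hold for the second.

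## III. Voltage Control over an Arbitrary Communication Graph

### A. Silent Sets

For $\mathcal S\subseteq\mathcal N$ and $\mathbf d,\mathbf d'\in\mathcal F$, define

$$g_i(\mathcal S;\mathbf d,\mathbf d')=\max_{\mathbf q\sim_{\mathcal S}\mathbf q'}|v_i(\mathbf q,\mathbf d)-v_i(\mathbf q',\mathbf d')|.$$

The *influence* of $\mathcal S$ on bus $i$ is $a_i(\mathcal S;\mathbf d)=g_i(\mathcal S;\mathbf d,\mathbf d)$.

The set $\mathcal S$ *$r$-hides* $(\mathbf d,\mathbf d')$ if no link leaves $\mathcal S$ and $g_i(\mathcal S;\mathbf d,\mathbf d')\le r$ for all $i\notin\mathcal S$. It is *$r$-silent* at $\mathbf d$ if it $r$-hides $(\mathbf d,\mathbf d)$. We use three quantities:

$$\rho(r)=\sup_{\mathbf d'\in\mathcal F}\ \min_{\mathbf q\in\mathcal Q}\ \sup\big\{\operatorname{vio}_j(\mathbf q,\mathbf d)-a_j(\mathcal S;\mathbf d):\ \mathcal S\ r\text{-hides }(\mathbf d,\mathbf d')\big\}, \tag{3}$$

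$$\mu(r)=\sup\big\{\min\{a_j(\mathcal S;\mathbf d),a_j(\bar{\mathcal S};\mathbf d)\}:\ \mathcal S\text{ is }r\text{-silent at }\mathbf d\big\},$$

$$\Gamma(r)=\sup\big\{a_j(\bar{\mathcal S};\mathbf d):\ \mathcal S\text{ is }r\text{-silent at }\mathbf d,\ j\in\mathcal S\big\}.$$

The suprema in braces range over $j$, $\mathcal S$ and $\mathbf d\in\mathcal F$. The minimum in (3) is attained by lower semicontinuity.

Problem (3) is a centralized dispatch problem in which the data of a silent set may be false. The quantity $\mu$ measures how much influence on one bus can lie on both sides of a silent cut.

In the linearized model the influence does not depend on $\mathbf d$, and

$$a_i(\mathcal S)=\sum_{k\in\mathcal S}A_{ik}c_k,\qquad g_i(\mathcal S;\mathbf d,\mathbf d')=|d_i-d_i'|+a_i(\mathcal S). \tag{4}$$

Define the *reach* $\mathcal R_r(\mathcal S)$ by starting from $\mathcal S$ and adding buses one at a time. A bus is added if it has a link from the current set, or if the influence of the current set on it exceeds $r$. Every $r$-silent superset of $\mathcal S$ contains each added bus. Hence $\mathcal R_r(\mathcal S)$ is the smallest $r$-silent superset of $\mathcal S$, and

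$$\Gamma(r)=\max_j\ a_j\big(\mathcal N\setminus\mathcal R_r(\{j\})\big).$$

Starting from subtrees instead of single buses gives

$$\Lambda(r)=\max_{i\in\mathcal N}\ \max_{j\in\mathcal T_i}\ \min\big\{a_j(\mathcal T_i),\ a_j\big(\mathcal N\setminus\mathcal R_r(\mathcal T_i)\big)\big\}.$$

Each of these two formulas requires only $N$ runs of the spreading process.

### B. Algorithm

Fix $r>2\eta$ and put $\kappa=(r-2\eta)/3$. By uniform continuity we can choose:

- hypotheses $\mathbf d^1,\dots,\mathbf d^M\in\mathcal F$ such that every $\mathbf d\in\mathcal F$ has an index $m$ with $\|\mathbf v(\mathbf q,\mathbf d)-\mathbf v(\mathbf q,\mathbf d^m)\|_\infty\le\kappa$ for all $\mathbf q$;
- a finite product set $\hat{\mathcal Q}\subseteq\mathcal Q$ such that rounding coordinatewise to $\hat{\mathcal Q}$ changes every voltage by at most $\kappa$, for every $\mathbf d\in\mathcal F$.

Let $\mathbf q^m$ attain the minimum in (3) for $\mathbf d'=\mathbf d^m$.

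---

**VC-FH Algorithm: Voltage Control by the First Unrejected Hypothesis**

a) **Initialization:** No bus has rejected any hypothesis. Set the round index to $n=1$.

b) **Probing:** For every $m$ and every pair $\mathbf u,\mathbf u'\in\hat{\mathcal Q}$, in a fixed order, spend one step on c)–e).

c) **Local Control:** Bus $i$ injects $u_i$ if it has rejected $m$, and $u_i'$ otherwise.

d) **Local Measurement:** Bus $i$ rejects $m$ if $|y_i-v_i(\mathbf u',\mathbf d^m)|>\eta+\kappa$.

e) **Communication:** Each bus sends one bit stating whether it has rejected $m$. A bus that is told of a rejection also rejects $m$. Rejections are permanent.

f) **Regulation:** For the next $n$ steps, bus $i$ injects $q_i^m$, where $m$ is the smallest index that it has not rejected.

g) **Next Round:** Increase $n$ by one and return to b).

---

Different buses may follow different hypotheses forever. A round can be exponentially long in $N$, so Theorems 2 and 3 use other controllers.

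### C. Main Results

The following results hold for every communication graph, under Assumption 1.

**Theorem 1 (Any Power Flow Model).** *For every $r>2\eta$,*

$$\rho(\eta)\ \le\ \epsilon^\star\ \le\ \rho(r)+3\mu(2r)\ \le\ 4\max\{2r,\Gamma(2r)\}.$$

*The VC-FH Algorithm achieves $\rho(r)+3\mu(2r)$. In the linearized model, for every $\delta>0$, a one-bit controller settles within $\rho(r)+3\mu(r)+\delta$.*

The term $\mu$ reflects a real obstruction. In the linearized model, if the loads can vary over twice the inverter ranges, then $\epsilon^\star\ge\mu(2\eta/3)/2$ for some voltage limits (Lemma 3).

**Theorem 2 (Arbitrary Operating Conditions).** *Consider the linearized radial model with $\mathcal D=\mathbb R^N$. For all voltage limits and all $\delta>0$, a one-bit controller settles within*

$$\Gamma(2\eta)+2\eta+\delta$$

*in a number of steps polynomial in $N$ and $W/\delta$. Conversely, let $\lambda\in[0,1]$ satisfy $v_i^{\max}-v_i^{\min}\ge2\eta+\lambda W$ for all $i$. Then*

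$$\epsilon^\star\ge\frac\lambda2\,\Gamma(2\eta).$$

Thus, if every band has width at least $W+2\eta$, then

$$\tfrac12\Gamma(2\eta)\le\epsilon^\star\le\Gamma(2\eta)+2\eta .$$

Both bounds use the same threshold $2\eta$. They also show that additional bandwidth can improve the accuracy only within this gap.

An arbitrary operating condition can change one voltage and leave all others unchanged. Bounded loads restrict this, and the answer changes.

**Theorem 3 (Bounded Loads).** *Consider the linearized radial model with*

$$\mathcal D=\{\mathbf d^0+\mathbf A\boldsymbol\xi:\ |\xi_k|\le\ell_k\text{ for all }k\},\qquad c_k\le\ell_k\le\beta c_k .$$

*For all voltage limits, a one-bit controller settles within*

$$4\beta\big(\Lambda(4\eta)+10\eta\big).$$

*The number of steps is polynomial in $N$, $W/\eta$ and $c_{\max}/c_{\min}$, the ratio of the largest to the smallest nonzero $c_k$. Conversely, there are voltage limits for which*

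$$\epsilon^\star\ge\max\big\{\tfrac12\Lambda(2\eta/3),\ \min\{\eta,W/2\}\big\}.$$

Here $\boldsymbol\xi$ represents the uncertain reactive loads. It also covers active loads when the lines have a common R/X ratio.

In Theorems 1 and 3 the two bounds use thresholds that differ by a constant factor. Since $\rho$, $\mu$ and $\Lambda$ can jump, the bounds can be far apart when a jump lies between those thresholds.

### D. Placement of the Links

Consider the linearized radial model without links. By (1), the subtree $\mathcal T_i$ is $r$-silent exactly when

$$A_{\sigma_i\sigma_i}\sum_{k\in\mathcal T_i}c_k\le r. \tag{5}$$

Call it an *$(r,\epsilon)$-weak lateral* if, in addition, some $j\in\mathcal T_i$ has $\min\{a_j(\mathcal T_i),a_j(\bar{\mathcal T}_i)\}>\epsilon$. Such a lateral has a substantial internal voltage swing and can be helped from outside. However, it cannot be heard at its own point of connection.

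Call $\mathcal R_r(\{j\})$, also computed without links, *$(r,\epsilon)$-critical* if its complement has influence greater than $\epsilon$ on $j$.

**Corollary 1 (Number of Links).** *Let $\epsilon\ge0$. Suppose that some bus $b$ has $\mathcal R_r(\{b\})=\mathcal N$ without links.*

*a) The least number of links in a graph with $\Gamma(r)\le\epsilon$ equals the number of inclusion-minimal $(r,\epsilon)$-critical sets.*

*b) The least number of links in a graph with $\Lambda(r)\le\epsilon$ equals the number of inclusion-minimal $(r,\epsilon)$-weak laterals.*

*In both cases, one link from each minimal set to $b$ is optimal. Bus $b$ is not needed for the lower bounds on the number of links, or when that number is zero.*

A sufficiently large compensator at the head of the feeder can serve as $b$. The proof is in Appendix C.

## IV. Analysis

### A. Preliminaries

**Lemma 1.** *Fix $\mathbf d\in\mathcal F$.*

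*a) The function $a_j(\cdot\,;\mathbf d)$ is monotone and subadditive. If $\mathbf q\sim_{\mathcal S}\mathbf q'$, then $\operatorname{vio}_j(\mathbf q,\mathbf d)\le\operatorname{vio}_j(\mathbf q',\mathbf d)+a_j(\mathcal S;\mathbf d)$. In particular, $\operatorname{vio}_j(\mathbf q,\mathbf d)\le a_j(\mathcal N;\mathbf d)$ for all $\mathbf q$.*

*b) An intersection of $r$-silent sets is $r$-silent.*

*c) A set that $r$-hides $(\mathbf d,\mathbf d')$ is $2r$-silent at $\mathbf d$. In the linearized model it is $r$-silent.*

*Proof.* a) For subadditivity, change the injections on one set and then on the other. Monotonicity and the first inequality follow from the definitions. For the last claim, take $\mathbf q'$ feasible and $\mathcal S=\mathcal N$.

b) A bus outside the intersection lies outside one of the sets. It has no link from that set and is influenced by it by at most $r$. The same then holds for the intersection.

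c) Let $i\notin\mathcal S$ and $\mathbf q\sim_{\mathcal S}\mathbf q'$. Both $v_i(\mathbf q,\mathbf d)$ and $v_i(\mathbf q',\mathbf d)$ are within $r$ of $v_i(\mathbf q,\mathbf d')$. The linearized case follows from (4). ∎

**Lemma 2.** *Fix a controller.*

*a) If $\mathcal S$ $2\eta$-hides $(\mathbf d,\mathbf d')$, there are runs $\mathbf q(t)$ under $\mathbf d$ and $\mathbf q'(t)$ under $\mathbf d'$ with $\mathbf q(t)\sim_{\mathcal S}\mathbf q'(t)$ for all $t$.*

*b) If $\mathcal S$ $\eta$-hides $(\mathbf d,\mathbf d')$, the second run can be taken to be the error-free run.*

*Proof.* Suppose that the buses outside $\mathcal S$ have identical histories in the two runs before step $t$. Then $\mathbf q(t)\sim_{\mathcal S}\mathbf q'(t)$.

In case a), their two voltages differ by at most $2\eta$, so both readings can be set to the midpoint. In case b), both can be set to $v_i(\mathbf q'(t),\mathbf d')$. Give the buses in $\mathcal S$ exact readings. No link leaves $\mathcal S$, so the outside histories remain identical. ∎

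The polynomial-time controllers share a descent step. Each bus $k$ stores one coordinate of a set point $\mathbf q$, which may differ from its injection during probing. The two *excesses* of bus $j$ are

$$\phi(\mathbf q)=v_j(\mathbf q,\mathbf d)-v_j^{\max}\qquad\text{and}\qquad\phi(\mathbf q)=v_j^{\min}-v_j(\mathbf q,\mathbf d).$$

**Proposition 1.** *Consider the linearized model. Let $\tau,\Delta\ge0$, $\delta>0$ and $\mathcal J\subseteq\mathcal N$. For each $j\in\mathcal J$, let $\mathcal C_j$ be a nonempty set with $a_j(\bar{\mathcal C}_j)\le\tau$. Suppose that for each excess $\phi$ of $j$, a procedure of fixed length, called a* poll, *gives every $k\in\mathcal C_j$ a weight $w_k\in[0,1]$ such that, at every set point:*

*i) all weights are $0$ if $\phi(\mathbf q)\le\tau$;*

*ii) all weights are $1$ if $\phi(\mathbf q)>\tau+2\Delta$;*

*iii) any two weights differ by at most $\delta/(4NW)$.*

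*Then, after $K=\lceil16N^3W^2/\delta^2\rceil$ polls of each excess, the buses hold a set point with $\operatorname{vio}_j\le\tau+2\Delta+\delta$ for all $j\in\mathcal J$.*

The proof is in Appendix A.

### B. Proof of Theorem 1

**Lower bound.** Let a controller achieve $\epsilon$. Fix $\mathbf d'\in\mathcal F$, and let $\mathbf q'(t)$ be its error-free run. For each $(\mathbf d,\mathcal S)$ such that $\mathcal S$ $\eta$-hides $(\mathbf d,\mathbf d')$, consider the compact set

$$\{\mathbf q\in\mathcal Q:\ \operatorname{vio}_j(\mathbf q,\mathbf d)-a_j(\mathcal S;\mathbf d)\le\epsilon\text{ for all }j\}.$$

By Lemmas 2b) and 1a), it contains $\mathbf q'(t)$ on a set of steps of density one. Any finitely many of these compact sets therefore intersect, and so all of them have a common point. This gives $\rho(\eta)\le\epsilon$.

**The rejecting sets.** Run VC-FH under $\mathbf d\in\mathcal F$, and let $\mathcal S_m$ be the set of buses that have rejected $m$. Choose $m^\star$ so that the voltages under $\mathbf d^{m^\star}$ and $\mathbf d$ are uniformly within $\kappa$. While $\mathcal S_{m^\star}$ is empty, its tests inject $\mathbf u'$ and cause no rejection. So it remains empty.

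Call a round *quiet* if it has no new rejection. At most $NM$ rounds are not quiet. In a quiet round, step e) shows that no link leaves $\mathcal S_m$.

Moreover, for $\mathbf u\sim_{\mathcal S_m}\mathbf u'$ in $\hat{\mathcal Q}$, the vector injected in that test is $\mathbf u$. Step d) then gives

$$|v_i(\mathbf u,\mathbf d)-v_i(\mathbf u',\mathbf d^m)|\le2\eta+\kappa\qquad(i\notin\mathcal S_m).$$

Coordinatewise rounding preserves $\sim_{\mathcal S_m}$ and costs at most $2\kappa$. Hence $\mathcal S_m$ $r$-hides $(\mathbf d,\mathbf d^m)$. By Lemma 1c), it is $2r$-silent at $\mathbf d$.

**Agreement among the influential buses.** Let $\mathbf q$ be the injection in step f) of a quiet round, and fix $j$. Write $a(\cdot)=a_j(\cdot\,;\mathbf d)$ and $\mu=\mu(2r)$. If $a(\mathcal N)\le3\mu$, the claimed bound follows from Lemma 1a), since $\rho(r)\ge0$. So assume $a(\mathcal N)>3\mu$.

Let $m$ be the first index with $a(\mathcal S_m)\le\mu$. It exists because $\mathcal S_{m^\star}=\emptyset$. For $l<m$, the definition of $\mu$ gives $a(\bar{\mathcal S}_l)\le\mu$. Put $\mathcal I_0=\mathcal N$ and $\mathcal I_l=\mathcal S_1\cap\dots\cap\mathcal S_l$. We claim that these errors do not accumulate:

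$$a(\bar{\mathcal I}_l)\le\mu\qquad(0\le l<m). \tag{6}$$

This is clear for $l=0$. If it holds for $l-1$, then subadditivity gives $a(\bar{\mathcal I}_l)\le2\mu$, and so

$$a(\mathcal I_l)\ge a(\mathcal N)-2\mu>\mu.$$

The set $\mathcal I_l$ is $2r$-silent by Lemma 1b). The definition of $\mu$ now forces $a(\bar{\mathcal I}_l)\le\mu$, which proves (6).

Every bus in $\mathcal I_{m-1}\setminus\mathcal S_m$ follows hypothesis $m$. By Lemma 1a), (6) and the choice of $\mathbf q^m$,

$$\operatorname{vio}_j(\mathbf q,\mathbf d)\le\operatorname{vio}_j(\mathbf q^m,\mathbf d)+a(\mathcal S_m)+\mu\le\rho(r)+2a(\mathcal S_m)+\mu\le\rho(r)+3\mu .$$

The probing steps have density zero, so VC-FH achieves this bound.

**Settling.** In the linearized model, Lemma 1c) lets us use $\mu(r)$ throughout. Stop after $K$ rounds, and let each bus inject the average of its $K$ values from step f). The violation is convex in $\mathbf q$ and at most $W$. Hence the average has violation at most $\rho(r)+3\mu(r)+NMW/K$, and we take $K\ge NMW/\delta$.

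**The last inequality.** In (3), take $\mathbf q$ feasible for $\mathbf d'$. If $j\notin\mathcal S$, then $\operatorname{vio}_j(\mathbf q,\mathbf d)\le r$. If $j\in\mathcal S$, then Lemma 1 gives

$$\operatorname{vio}_j(\mathbf q,\mathbf d)-a_j(\mathcal S;\mathbf d)\le a_j(\bar{\mathcal S};\mathbf d)\le\Gamma(2r).$$

So $\rho(r)\le\max\{r,\Gamma(2r)\}$. The same two cases give $\mu(2r)\le\max\{2r,\Gamma(2r)\}$. ∎

### C. Proof of Theorem 2

**Upper bound.** Apply Proposition 1 with $\mathcal J=\mathcal N$, $\mathcal C_j=\mathcal R_{2\eta}(\{j\})$, $\tau=\Gamma(2\eta)$ and $\Delta=\eta$.

In a poll, the buses first inject the set point. Bus $j$ sets a bit to $1$ exactly when its measured excess is greater than $\tau+\eta$. The bit is then passed to the buses of $\mathcal C_j$ in the order in which the spreading process adds them.

If the next bus $i$ has a link from an informed bus, that link is used. Otherwise the informed set $\mathcal S$ has $a_i(\mathcal S)>2\eta$. It injects $-\mathbf c_{\mathcal S}/2$ and then $\mathbf c_{\mathcal S}/2$ to send $1$, and uses the reverse order to send $0$. All other buses inject zero. The two readings of bus $i$ differ by $\pm a_i(\mathcal S)$, with error at most $2\eta$, so the sign reveals the bit.

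Every bus in $\mathcal C_j$ uses the bit as its weight. Conditions i)–iii) hold, and a poll takes $O(N)$ steps.

**Lower bound.** Let $j$ attain $\Gamma(2\eta)$, and put

$$\mathcal S=\mathcal R_{2\eta}(\{j\}),\qquad\mathbf q^\pm=\pm\tfrac12(\mathbf c_{\mathcal S}+\lambda\mathbf c_{\bar{\mathcal S}}).$$

For $i\notin\mathcal S$, let $d_i^+=d_i^-$ be the midpoint of band $i$. For $i\in\mathcal S$, let

$$d_i^+=v_i^{\min}-(\mathbf A\mathbf q^+)_i,\qquad d_i^-=v_i^{\max}-(\mathbf A\mathbf q^-)_i .$$

Outside $\mathcal S$ we have $|(\mathbf A\mathbf q^\pm)_i|\le(2\eta+\lambda W)/2$. Thus $\mathbf q^\pm$ is feasible for $\mathbf d^\pm$. By (4), the set $\mathcal S$ $2\eta$-hides $(\mathbf d^+,\mathbf d^-)$.

In the two runs of Lemma 2a), the buses outside $\mathcal S$ make the same contribution $\chi(t)$ to $v_j$. Whatever the buses in $\mathcal S$ inject,

$$v_j\le v_j^{\min}+\chi(t)-\tfrac\lambda2a_j(\bar{\mathcal S})\quad\text{under }\mathbf d^+,$$

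$$v_j\ge v_j^{\max}+\chi(t)+\tfrac\lambda2a_j(\bar{\mathcal S})\quad\text{under }\mathbf d^-.$$

At every step, the two violations sum to at least $\lambda\Gamma(2\eta)$. ∎

### D. Proof of Theorem 3

Subtracting the known vector $\mathbf d^0$ from the readings and the limits, we may assume $\mathbf d^0=\mathbf 0$. Since $\mathcal R_r(\mathcal T_i)$ is $r$-silent and contains $\mathcal T_i$, we have $\Lambda(r)\le\mu(r)$. The lower bound therefore follows from the next lemma.

**Lemma 3.** *In the linearized model, suppose that $\mathcal D$ contains $\mathbf A\boldsymbol\xi$ whenever $|\xi_k|\le c_k$ for all $k$. Then there are limits with $\epsilon^\star\ge\mu(2\eta/3)/2$, and limits with $\epsilon^\star\ge\min\{\eta,W/2\}$.*

*Proof.* Give one bus $j$ the band $\{0\}$, and all other buses the band $[-2W,2W]$.

For the first claim, let $j$ and $\mathcal S$ attain $\mu(2\eta/3)$. Put $\mathbf d^\pm=\pm\theta\mathbf A\mathbf c_{\mathcal S}$, where $\theta\in[0,1]$ satisfies

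$$2\theta a_j(\mathcal S)=\min\{2a_j(\mathcal S),a_j(\mathcal N)\}.$$

Both conditions are feasible, because $|d_j^\pm|\le a_j(\mathcal N)/2$. Outside $\mathcal S$, equation (4) gives $g_i\le3a_i(\mathcal S)\le2\eta$. In the runs of Lemma 2a), the two values of $v_j$ always differ by at least

$$2\theta a_j(\mathcal S)-a_j(\mathcal S)=\min\{a_j(\mathcal S),a_j(\bar{\mathcal S})\}.$$

One of the two violations is at least half of this.

For the second claim, choose $j$ with $a_j(\mathcal N)=W$. Apply the same argument to $\mathcal S=\emptyset$ and $\mathbf d^\pm=\pm\theta\mathbf A\mathbf c$, where $\theta W=\min\{\eta,W/2\}$. ∎

For the upper bound, write $\Lambda=\Lambda(4\eta)$. Bus $j$ may be unable to report its own voltage. We therefore let an entire subtree estimate that voltage and report it jointly. The first step builds a scaled copy of the effect of the loads.

**Lemma 4.** *Without using any link, and in a number of steps polynomial in $N$, $W/\eta$ and $c_{\max}/c_{\min}$, each bus $k$ can obtain $z_k\in\mathcal Q_k$ such that $\|2\beta\mathbf A\mathbf z-\mathbf d\|_\infty\le12\beta\eta$.*

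The proof is in Appendix B. Each bus also stores a reading $y_i^0$ taken at zero injection.

Let $\mathcal J=\{j:a_j(\mathcal N)>3\Lambda+8\eta\}$. By Lemma 1a), the other buses satisfy the claimed bound for every injection.

For $j\in\mathcal J$, let $\mathcal U_j$ be the smallest subtree that contains $j$ and has $a_j(\mathcal U_j)>\Lambda$. It exists because the largest subtree containing $j$ has influence $a_j(\mathcal N)$. Put $\mathcal C_j=\mathcal R_{4\eta}(\mathcal U_j)$. The definition of $\Lambda$ gives

$$a_j(\bar{\mathcal C}_j)\le\Lambda. \tag{7}$$

**Lemma 5.** *If $\mathcal S$ is $4\eta$-silent and $a_j(\mathcal S)>\Lambda+4\eta$, then $\mathcal S\supseteq\mathcal C_j$.*

*Proof.* Let $i$ be the first bus on the path from $0$ to $j$ with $a_i(\mathcal S)>4\eta$. By (1), this inequality holds throughout $\mathcal T_i$, so $\mathcal T_i\subseteq\mathcal S$. Again by (1),

$$a_j(\mathcal S\setminus\mathcal T_i)\le a_{\sigma_i}(\mathcal S)\le4\eta.$$

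Hence $a_j(\mathcal T_i)>\Lambda$, and $\mathcal U_j\subseteq\mathcal T_i\subseteq\mathcal S$. Being silent, $\mathcal S$ also contains the reach of $\mathcal U_j$. ∎

**Reading a remote voltage.** At the set point $\mathbf q$, bus $k$ knows

$$s_k=\frac{q_k+2\beta z_k}{3\beta}\in\mathcal Q_k.$$

By Lemma 4, $|v_j(\mathbf q,\mathbf d)-3\beta(\mathbf A\mathbf s)_j|\le12\beta\eta$.

For each $i\in\mathcal U_j$, spend one step in which every bus $k$ injects $s_k\min\{1,A_{jk}/A_{ik}\}$, or zero if $A_{ik}=0$. Then $y_i-y_i^0$ is within $2\eta$ of

$$\sum_k\min\{A_{ik},A_{jk}\}\,s_k. \tag{8}$$

If $\mathcal U_j=\mathcal T_j$, then (1) shows that (8) equals $(\mathbf A\mathbf s)_j$. Otherwise, let $\mathcal U'$ be the largest proper subtree of $\mathcal U_j$ containing $j$. By (1), $A_{jk}\le A_{ik}$ for $k\notin\mathcal U'$. So (8) is within $a_j(\mathcal U')/2\le\Lambda/2$ of $(\mathbf A\mathbf s)_j$.

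Every $i\in\mathcal U_j$ thus has an estimate $3\beta(y_i-y_i^0)$ of $v_j(\mathbf q,\mathbf d)$ with error at most

$$\Delta=\beta\big(18\eta+\tfrac32\Lambda\big).$$

**Alarms.** An *alarm* is a growing set $\mathcal S$ of buses. In one *pulse*, the network injects $-\mathbf c_{\mathcal S}/2$ and then $\mathbf c_{\mathcal S}/2$, and the members send $1$ on their links. A bus joins if it receives a $1$, or if its reading rises by more than $2\eta$.

An empty alarm stays empty. If a pulse adds no bus, then $\mathcal S$ is $4\eta$-silent. At least one of the first $N$ pulses adds no bus. So after $N$ pulses the alarm contains the $4\eta$-reach of its initial set.

**The poll.** Start an alarm from those $i\in\mathcal U_j$ whose estimate of $\phi(\mathbf q)$ exceeds $\Lambda+\Delta$, and run it for $N$ pulses. Then repeat the following $L=\lceil4N^2W/\eta\rceil$ times:

1. Run one more pulse, and call the resulting alarm set $\mathcal S$.
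2. Start a separate alarm, the *veto*, from $\mathcal C_j\setminus\mathcal S$, and run it for $N$ pulses.
3. Each bus of $\mathcal C_j$ scores $0$ if it belongs to the veto, and $1$ otherwise.

The weight of a bus is its average score. We check the conditions of Proposition 1 with $\tau=\Lambda$ and $\delta=\eta$.

If $\phi(\mathbf q)\le\Lambda$, the first alarm is empty and all scores are $0$. If $\phi(\mathbf q)>\Lambda+2\Delta$, it starts from all of $\mathcal U_j$ and contains $\mathcal C_j$ after $N$ pulses. Every veto is then empty and all scores are $1$. This proves i) and ii).

For iii), note that $\mathcal S$ is $4\eta$-silent in all but at most $N$ repetitions. Consider a repetition in which it is silent. If $\mathcal S\supseteq\mathcal C_j$, all scores are $1$. Otherwise, Lemma 5 and (7) give

$$a_j(\mathcal C_j\setminus\mathcal S)\ge a_j(\mathcal N)-\Lambda-(\Lambda+4\eta)>\Lambda+4\eta .$$

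By Lemma 5, the reach of $\mathcal C_j\setminus\mathcal S$ contains $\mathcal C_j$, so all scores are $0$. Hence any two weights differ by at most $N/L\le\eta/(4NW)$.

Proposition 1 now gives a violation of at most

$$\Lambda+2\Delta+\eta\le4\beta(\Lambda+10\eta).$$

Both the number of polls and their length are polynomial in $N$ and $W/\eta$. ∎

## V. Examples

### A. A Uniform Line

Let $A_{ik}=X\min\{i,k\}$ and $c_k=c$, so that $W=XcN(N+1)/2$. Suppose that $N+1\ge W/\eta$. Then $NXc\le2\eta$, and no inverter is audible alone.

First allow arbitrary operating conditions, with bands of width at least $W+2\eta$. A graph with at most $N/2$ links leaves some bus $j\ge N/2$ without an outgoing link. Since $a_j(\mathcal N)\ge W/2$, Theorem 2 gives

$$\epsilon^\star\ge W/4-\eta .$$

For comparison, injecting zero forever achieves $W/2$, while links in both directions between all neighbors give $\epsilon^\star\le2\eta$.

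Now take the loads of Theorem 3 and remove all links. The $r$-reach of a subtree is a subtree $\mathcal T_l$ with $Xc(l-1)(N-l+1)\le r$. For $j\in\mathcal T_l$ there are two cases:

- If $l-1\le N/2$, then $a_j(\bar{\mathcal T}_l)\le Xc(l-1)^2\le r$.
- Otherwise, $a_j(\mathcal T_l)\le XcN(N-l+1)\le2r$.

Thus $\Lambda(4\eta)\le8\eta$. A controller with no links settles within $72\beta\eta$, for every $N$.

### B. Transformers on a Stiff Trunk

Let bus $1$ have $A_{11}=X_0$ and no inverter. Attach $m$ leaves to it, each with range $c$ and $A_{kk}=X_0+X_1$. Take the loads of Theorem 3, and suppose that $X_0c\le2\eta/3$.

With fewer than $m$ links, some leaf is silent. For some voltage limits, therefore,

$$\epsilon^\star\ge\tfrac12\min\{(X_0+X_1)c,\ (m-1)X_0c\}.$$

This exceeds any given multiple of $\eta$ when $X_1$ and $m$ are large. Here every leaf needs its own link, although the loads are bounded.

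## VI. Conclusion

Under worst-case measurement errors, the value of a communication graph for steady-state voltage control is governed by the groups of buses that it leaves silent. On linearized radial networks this gives computable upper and lower bounds, polynomial-time one-bit controllers, and a rule for placing links. It remains open to close the gaps between the thresholds in Theorems 1 and 3, to limit the voltage excursions during probing, and to treat time-varying loads. Independent random errors, which can be averaged out, would require a theory of settling time rather than of final accuracy.

## References

[1] M. Farivar, L. Chen, and S. Low, "Equilibrium and dynamics of local voltage control in distribution systems," *Proc. IEEE CDC*, 2013.

[2] G. Cavraro, S. Bolognani, R. Carli, and S. Zampieri, "The value of communication in the voltage regulation problem," *Proc. IEEE CDC*, pp. 5781–5786, 2016.

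[3] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, pp. 1111–1123, 2019.

[4] G. Qu and N. Li, "Optimal distributed feedback voltage control under limited reactive power," *IEEE Trans. Power Syst.*, vol. 35, 2020.

[5] S. Magnússon, G. Qu, and N. Li, "Distributed optimal voltage control with asynchronous and delayed communication," arXiv:1903.01065.

[6] S. Magnússon, G. Qu, C. Fischione, and N. Li, "Voltage control using limited communication," arXiv:1704.00749.

[7] H. J. Liu, W. Shi, and H. Zhu, "Hybrid voltage control in distribution networks under limited communication rates," arXiv:1707.07094.

[8] W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality," arXiv:2311.09408.

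[9] Y. Dong and W. Cui, "Decentralized gain learning for voltage control via local trajectory convolution," arXiv:2609.30602.

[10] S. R. Kazi and K. Sundar, "Controller- and communication-aware flexibility margins for electric distribution networks," arXiv:2610.20484.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[12] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[13] M. Angjelichinoski et al., "Multiuser communication through power talk in DC microgrids," *IEEE J. Sel. Areas Commun.*, vol. 34, 2016.

[14] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociology*, vol. 83, 1978.

[15] B. Sirkeci-Mergen, A. Scaglione, and G. Mergen, "Asymptotic analysis of multistage cooperative broadcast in wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

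[16] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[17] E. M. Gold, "Language identification in the limit," *Inf. Control*, vol. 10, 1967.

[18] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[19] G. Bracha and S. Toueg, "Asynchronous consensus and broadcast protocols," *J. ACM*, vol. 32, 1985.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

[21] M. E. Baran and F. F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Del.*, vol. 4, 1989.

## Appendix A: Proof of Proposition 1

Let $\mathbf q^\star$ be feasible, and start from $\mathbf q^1=\mathbf 0$. In cycle $n$, poll every excess of every $j\in\mathcal J$ at $\mathbf q^n$. Extend the weights $w_k^\phi$ by zero outside $\mathcal C_j$. Bus $k$ computes

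$$h_k^n=\sum_\phi w_k^\phi\,\partial_k\phi,\qquad q_k^{n+1}=\operatorname{proj}_{\mathcal Q_k}\big(q_k^n-\alpha c_k^2h_k^n\big),$$

where $\partial_k\phi=\pm A_{jk}$ and $\alpha=1/(2W\sqrt{NK})$.

In the coordinates $q_k/c_k$, omitting those with $c_k=0$, this is a projected step on a cube of diameter at most $\sqrt N$. The step direction has Euclidean norm at most $\sum_kc_k|h_k^n|\le2NW$. Expanding the squared distance to $\mathbf q^\star$ and telescoping gives

$$\frac1K\sum_{n=1}^K\langle\mathbf h^n,\mathbf q^n-\mathbf q^\star\rangle\le\frac N{2\alpha K}+2\alpha N^2W^2=\frac{2N^{3/2}W}{\sqrt K}\le\frac\delta2. \tag{9}$$

Fix an excess $\phi$ of bus $j$, and let $w$ be its smallest weight on $\mathcal C_j$. Using iii), $a_j(\bar{\mathcal C}_j)\le\tau$ and $\phi(\mathbf q^\star)\le0$, we get

$$\sum_{k\in\mathcal C_j}w_k^\phi\,\partial_k\phi\,(q_k^n-q_k^\star)\ge w\big(\phi(\mathbf q^n)-\tau\big)-\frac\delta{4N}.$$

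By i) and ii), the first term on the right is at least $(\phi(\mathbf q^n)-\tau-2\Delta)_+$. There are at most $2N$ excesses, so (9) yields

$$\frac1K\sum_{n=1}^K\sum_\phi\big(\phi(\mathbf q^n)-\tau-2\Delta\big)_+\le\delta .$$

Each $\phi$ is affine. Hence the average of $\mathbf q^1,\dots,\mathbf q^K$ has the required violation, and each bus can compute its own coordinate of it. ∎

## Appendix B: Proof of Lemma 4

Write $\mathbf d=\mathbf A\boldsymbol\xi$ and $\mathbf z^\star=\boldsymbol\xi/(2\beta)\in\mathcal Q$. Let $\mathbf y^0$ be a reading at zero injection. When $\mathbf z$ is injected and $\mathbf y$ is read, put

$$\mathbf e=\mathbf A(\mathbf z-\mathbf z^\star),\qquad\hat{\mathbf e}=\mathbf y-\Big(1+\frac1{2\beta}\Big)\mathbf y^0 .$$

Bus $k$ knows $\hat e_k$. Since $\beta\ge1$, we have $|\hat e_k-e_k|\le5\eta/2$.

Start from $\mathbf z=\mathbf 0$, and let $\gamma=1/(2\lceil W/\eta\rceil)$. At each step, every bus with $|\hat e_k|>3\eta$ adds $-\gamma c_k\operatorname{sign}(\hat e_k)$ to $z_k$, unless it is already at the corresponding end of $\mathcal Q_k$. Since $1/(2\gamma)$ is an integer, $z_k$ stays in $\mathcal Q_k$.

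We use the quadratic energy familiar from local control [1],

$$E=\tfrac12(\mathbf z-\mathbf z^\star)^{\mathsf T}\mathbf A(\mathbf z-\mathbf z^\star).$$

A moving bus has $|e_k|>\eta/2$ and moves against the sign of $e_k$. If a nonempty set $\mathcal M$ of buses moves, then $E$ changes by at most

$$\sum_{k\in\mathcal M}\gamma c_k\Big(-\frac\eta2+\frac{\gamma W}2\Big)\le-\frac{\gamma\eta c_{\min}}4 .$$

Initially $E\le NWc_{\max}/8$. So there are at most $n_0=NWc_{\max}/(2\gamma\eta c_{\min})$ steps with a move.

Consider a step with no move, and let $\mathcal U=\{k:e_k>11\eta/2\}$. Every $k\in\mathcal U$ has $\hat e_k>3\eta$, and hence $z_k=-c_k/2\le z_k^\star$. Summing (2) over $\mathcal U$ gives

$$0\ge\sum_{k\in\mathcal U}(z_k-z_k^\star)=\sum_{k\in\mathcal U}\ \sum_{\substack{l\notin\mathcal U\\ l\text{ adjacent to }k}}\frac{e_k-e_l}{2x_{kl}}.$$

If $\mathcal U$ were nonempty, the right side would be positive, because the tree is connected and $0\notin\mathcal U$. So $\mathcal U$ is empty. By symmetry, $\|\mathbf e\|_\infty\le11\eta/2$ at every step with no move.

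At the other steps, $\|\mathbf e\|_\infty\le W$. The average of $\mathbf z$ over $\lceil2n_0W/\eta\rceil$ steps therefore has $\|\mathbf e\|_\infty\le6\eta$. Multiplying by $2\beta$ proves the lemma. ∎

## Appendix C: Proof of Corollary 1

We first describe the reaches without links. If $\mathcal T_i$ violates (5), then by (1) its influence exceeds $r$ at every bus of $\mathcal T_{\sigma_i}$. Repeating this shows that the reach of a subtree is the smallest subtree that contains it and satisfies (5).

If $\{j\}$ is not $r$-silent, then $A_{jj}c_j>r$. Its reach then contains $\mathcal T_j$, and so equals the reach of $\mathcal T_j$. Every critical set is therefore a singleton or a subtree. Two such sets are nested or disjoint. Thus the minimal critical sets are pairwise disjoint, and so are the minimal weak laterals.

Suppose that a graph has fewer links than there are minimal sets. Then no link starts in one of these sets, which therefore remains $r$-silent. This gives $\Gamma(r)>\epsilon$ in case a), and $\Lambda(r)>\epsilon$ in case b).

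Conversely, add one link from each minimal set to $b$. Adding links can only enlarge reaches.

In case a), every critical set contains a minimal one, so its reach now contains $b$ and equals $\mathcal N$. The remaining buses already satisfied the required bound.

In case b), take $j\in\mathcal T_i$ with $a_j(\mathcal T_i)>\epsilon$, and let $\mathcal T_l$ be the reach of $\mathcal T_i$ without links. If $a_j(\bar{\mathcal T}_l)\le\epsilon$, this pair contributes at most $\epsilon$ to $\Lambda(r)$. Otherwise $\mathcal T_l$ is a weak lateral. It contains a minimal one, so the reach of $\mathcal T_i$ is now $\mathcal N$. Hence $\Lambda(r)\le\epsilon$. ∎
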